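\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}

\newcommand{\R}{\mathbb R}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}

\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\title{Formation of hubs in location problems\\ with concave routing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the optimal distribution $\nu$ of freight among an unlimited number of airports. The cost is the Wasserstein term $W_p^p(\rho,\nu)$, where $\rho$ is a bounded density of resources, plus a mass dependent {\it routing cost} with concave kernel $|x-y|^q$, $0<q<1$. In the plane we show, for every $p\ge1$ and every $q<1$, that the singular part of each minimizer is purely atomic: the traffic concentrates only at {\it hubs}, never on curves or fractal sets. For $p=1$ all the resources that travel on the ground go to hubs. For $1<p\le2$ and $q>2/(d+1)$, in any dimension $d\ge2$, each minimizer is a bounded density plus finitely many hubs, and for large $N$ each hub is a single airport of the optimal $N$-point configurations.
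\end{abstract}

\section{Introduction}\label{sint}

In a location problem one has to choose $N$ points of a region $\Omega\subset\R^d$ at which resources of given density $\rho$ are collected. If the point $y_i$ receives the mass $m_i$ and $\nu=\sum_im_i\delta_{y_i}$, the collection cost is the Wasserstein term $W_p^p(\rho,\nu)$. The behavior for large $N$ is well understood (see for instance \cite{bjr02,gl00}). In particular the optimal measures converge to $\rho$, so that no point keeps a positive share of the resources.

Airfreight systems behave differently, because a few airports handle much of the traffic. Buttazzo, Guarino Lo Bianco and Oliviero \cite{bgo14} added to the collection cost a {\it routing cost} for the flights between the points. When this cost is proportional to the transported mass, their limit problem as $N\to\infty$ is
\be\label{elim}
\min\Big\{F(\nu):=W_p^p(\rho,\nu)+\frac\lambda2\iint|y-w|^q\,d\nu(y)\,d\nu(w)\ :\ \nu\hbox{ probability on }\Omega\Big\}.
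\ee
They write a Monge-Amp\`ere system for the minimizers, which presupposes that $\nu$ has a density, and consider a one-dimensional example with $p=q=2$. Their analysis of operating costs, however, leads to the values $p=1$ and $q=0.7$. For $q<1$ the routing term is concave with respect to $\nu$ and is not semiconvex with respect to the transport map, and the attraction is infinite at short range. A minimizer could then be singular in many ways. It might contain Dirac masses, which we call {\it hubs}, but also curves, or Cantor sets produced by an endless hierarchy of clusters of airports.

We prove that in the plane only hubs occur, for all $p\ge1$ and $0<q<1$. For $1<p\le2$ and $q>2/(d+1)$, a range containing $q=0.7$ in every dimension $d\ge2$, we prove that the hubs are finitely many and that the rest of the minimizer is a bounded density. No symmetry or smoothness of $\rho$ and no smallness of $\lambda$ are required.

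Functionals combining transport and concentration come from urban planning. In \cite{bs05} the services are atomic because the cost is infinite otherwise, while \cite{cs05,s07} study the regularity of minimizers for more regular interaction kernels. For $p=2$, $q=1$, problem \eqref{elim} is the continuous sum-of-norms clustering problem, whose clusters are characterized in \cite{dm24} by using the convexity with respect to the map. For $p=2$ it is also one implicit time step for the aggregation equation. For that equation with $q<1$, solutions made of a density and a Dirac mass are constructed in \cite{bgl12} for radially decreasing data. For attractive-repulsive energies without a transport term, the dimension of minimizers is bounded from below in \cite{bclr13}, and discreteness is proved for mild repulsion in \cite{cfp17}. In operations research hubs are usually part of the design to be optimized (see \cite{ok86,cj13}); their asymptotic optimality in a model with transfer costs is shown in \cite{a08}. To our knowledge, no structure result was available for \eqref{elim} with $q<1$.

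The results are stated in Section \ref{spbm}, together with the optimality conditions. The case $p=1$ is treated in Section \ref{slin}, by merging the destinations of thin bundles of transport rays. The case $p>1$, in Section \ref{ssup}, is harder. There the first order conditions leave room for singular parts of dimension up to $d(1-q)/(d-1)$. On a self-similar measure the gain and the loss produced by collapsing a cluster have the same order, and so we have to compare the constants. Section \ref{sexa} contains two examples.

\section{The location-routing problem}\label{spbm}

In all the paper $\Omega\subset\R^d$ is compact and convex, $d\ge2$, and $\rho$ is a bounded probability density vanishing outside $\Omega$. The parameters satisfy $p\ge1$, $\lambda>0$ and $0<q<1$. Balls $B_r(y)$ are open, $B_r=B_r(0)$, and $c,C$ are positive constants that may change from line to line. We set
$$h(x)=|x|^p,\qquad V(x)=|x|^q,\qquad I(\nu)=\iint V(y-w)\,d\nu(y)\,d\nu(w).$$
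The problem with $N$ airports is
\be\label{edisc}
\min\big\{F(\nu)\ :\ \nu\hbox{ probability on }\Omega,\ \#(\spt\nu)\le N\big\}.
\ee
Since $F$ is weakly* continuous, both \eqref{elim} and \eqref{edisc} have solutions, and every limit point of solutions of \eqref{edisc}, as $N\to\infty$, solves \eqref{elim}. The projection onto $\Omega$ does not increase $F$, so competitors are allowed to have any compact support.

\subsection{The structure of minimizers}

\begin{thm}\label{tplane}
Let $d=2$, $p\ge1$ and $0<q<1$. Then every solution of \eqref{elim} has the form
\be\label{edec}
\nu=f\,dx+\sum_km_k\delta_{y_k},
\ee
with $f\in L^1(\Omega)$ and at most countably many hubs $y_k$. If $p=1$, then $f=\rho1_S$ for a Borel set $S$: the resources in $S$ do not move on the ground, and all the others go to the hubs.

The decomposition \eqref{edec} also holds for $d\ge3$, provided $p>1$ and $2/(d+1)<q<1$.
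\end{thm}

\begin{thm}\label{tfin}
Let $d\ge2$, $1<p\le2$ and $2/(d+1)<q<1$. Then every solution of \eqref{elim} has the form \eqref{edec} with finitely many hubs (possibly none). The density $f$ is bounded and vanishes in a neighborhood of each hub.
\end{thm}

A Dirac mass of the limit could come from many small airports approaching each other. This does not happen.

\begin{coro}\label{cdisc}
Under the assumptions of Theorem \ref{tfin}, let $\nu_N$ be solutions of \eqref{edisc} converging to $\nu$ along a subsequence. There is $r>0$ such that, for $N$ large in the subsequence, each ball $B_r(y_k)$ contains exactly one airport of $\nu_N$. Its position and mass tend to $y_k$ and $m_k$, and the largest mass of the remaining airports tends to zero.
\end{coro}

\subsection{Necessary conditions of optimality}

We fix a solution $\nu$ of \eqref{elim} and an optimal plan $\gamma$ from $\rho$ to $\nu$, and we put
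$$\Gamma=\spt\gamma,\qquad U=\lambda V*\nu.$$
We say that $x$ is a {\it source} of $y$ if $(x,y)\in\Gamma$. By compactness every point of $\spt\nu$ has a source.

Let $0\le\mu\le\gamma$ have mass $m$ and second marginal $\mu_2$. Sending this part of the resources to a point $z$ gives the competitor $\nu-\mu_2+m\delta_z$. Expanding its cost we find
\be\label{ebasic}
\begin{split}
\frac\lambda2\iint\big[V(y-z)+V(y'-z)&-V(y-y')\big]\,d\mu_2(y)\,d\mu_2(y')\\
&\le\int\big[h(x-z)+U(z)-h(x-y)-U(y)\big]\,d\mu.
\end{split}
\ee
For two pairs $(x,y)$, $(x',y')$ we write
$$\Delta=h(x-y')+h(x'-y)-h(x-y)-h(x'-y').$$

\begin{lemm}\label{lopt}
The following facts hold, with $L=p(\diam\Omega)^{p-1}$.
\begin{itemize}
\item[i)] For all $(x,y)\in\Gamma$ and $z\in\R^d$ we have $h(x-y)+U(y)\le h(x-z)+U(z)$. In particular $\Delta\ge0$ on $\Gamma\times\Gamma$.
\item[ii)] For every $\mu$ as above, $\lambda\,m\,I(\mu_2)\le\iint\Delta\,d\mu\,d\mu$.
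\item[iii)] If a ball $B$ of radius $r$ satisfies $\lambda\nu(B)>2L(2r)^{1-q}$, then $\nu\lfloor B$ is concentrated at one point. In particular the atoms of $\nu$ are isolated in $\spt\nu$.
\end{itemize}
Statements ii) and iii) also hold for the solutions of \eqref{edisc}.
\end{lemm}

\begin{proof}
The left-hand side of \eqref{ebasic} is nonnegative because $V$ is subadditive. Since $\mu$ is arbitrary and $U$ is continuous, i) follows. Now integrate \eqref{ebasic} with respect to $d\mu_2(z)$. The terms with $U$ cancel, the left-hand side becomes $\frac\lambda2mI(\mu_2)$, and symmetrizing the right-hand side gives ii). Only points $z\in\spt\nu$ are used here, so the competitors are admissible in \eqref{edisc} as well. Finally, for $y,y'\in B$ we have
$$\Delta\le2L|y-y'|\le2L(2r)^{1-q}V(y-y').$$
Hence ii), applied to $\mu=\gamma\lfloor\{y\in B\}$, gives $I(\nu\lfloor B)=0$, which is iii).
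\end{proof}

\section{Linear ground costs}\label{slin}

Here we prove Theorem \ref{tplane} for $d=2$ and $p=1$. The main claim is that $\gamma$ does not charge the set
$$E=\big\{(x,y)\in\Gamma\ :\ x\ne y,\ \nu(\{y\})=0\big\}.$$
Suppose it does. Then there are $a>0$ and orthogonal coordinates $(\xi_1,\xi_2)$ such that the restriction $\pi$ of $\gamma$ to
$$E'=E\cap\big(B_a((0,2a))\times B_a((0,-2a))\big)$$
is not zero. For $(x,y)\in E'$ the segment $[x,y]$ crosses the strip $\{|\xi_2|\le a\}$ and lies on a line $\xi_1=\tau+\alpha\xi_2$ with $|\tau|<a$. We use the classical fact that transport rays do not cross: if two distinct lines of this family met in the strip, the triangle inequality would give $\Delta<0$. Therefore
\be\label{elip}
|\alpha-\alpha'|\le|\tau-\tau'|/a.
\ee

Divide $(-a,a)$ into intervals of equal length $\eps$. For one of them, the restriction $\mu$ of $\pi$ to the pairs whose $\tau$ belongs to it has mass $m\ge c\eps$, with $c$ independent of $\eps$. By \eqref{elip}, the points of all these pairs are within distance $C\eps$ of one line. For two such pairs, the formula for the Hessian of the norm gives
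$$\Delta=\int_0^1\!\!\int_0^1\frac{\big(v\wedge(x-x')\big)\big(v\wedge(y-y')\big)}{|v|^3}\,dt_1\,dt_2,$$
where $v=x'+t_1(x-x')-y'-t_2(y-y')$. We have $|v|\ge2a$. The vectors $v$, $x-x'$, $y-y'$ are bounded, and their components normal to the line are at most $C\eps$. Thus
$$\Delta\le C\eps\min\{\eps,|y-y'|\}\le C\eps^{2-q}|y-y'|^q.$$
Lemma \ref{lopt} ii) gives $\lambda c\eps I(\mu_2)\le C\eps^{2-q}I(\mu_2)$. Since $q<1$, for small $\eps$ we get $I(\mu_2)=0$. So $\mu_2$ is a positive multiple of a Dirac mass, against the definition of $E$. The claim is proved.

Let now $y_k$ be the atoms of $\nu$, let $\Omega_k$ be the compact set of the sources of $y_k$, and put $S=\Omega\setminus\bigcup_k\Omega_k$. By the claim, $\gamma$-a.e.\ pair with $x\in S$ has $y=x$. Apply \eqref{ebasic} with $z=y_k$ and $\mu=\gamma\lfloor\{x=y\in\Omega_k\}$. The right-hand side vanishes by Lemma \ref{lopt} i). The integrand on the left is positive when $y,y'\ne y_k$, and $\mu_2\le\rho\,dx$. Hence $\mu=0$. So $\gamma$-a.e.\ pair with $x\notin S$ ends at an atom, and $\nu=\rho1_S\,dx+\sum_km_k\delta_{y_k}$.\qed

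\section{Superlinear ground costs}\label{ssup}

In this section $p>1$. We measure the concentration of $\nu$ around a point $y$ by $M(y,r)=\nu(B_r(y))$ and by
$$G(y,r)=1+\lambda\int\max\{r,|w-y|\}^{q-2}\,d\nu(w)=1+\lambda(2-q)\int_r^\infty M(y,t)\,t^{q-3}\,dt.$$
The second expression shows that, for $0\le a<2-q$,
\be\label{eMG}
M(y,r)\le Cr^a\ \hbox{ on }(0,1]\quad\Longrightarrow\quad G(y,r)\le C'r^{a+q-2}\ \hbox{ on }(0,1].
\ee
We call $y$ {\it regular} if $G(y,0^+)<\infty$, and {\it $s$-heavy} if $G(y,r)\ge c\,r^{s+q-2}$ on $(0,1]$ for some $c>0$. The critical exponent is
$$s_*=\frac{d(1-q)}{d-1}.$$
We first show that singular points are $s_*$-heavy, and then that heavy points are atoms.

\subsection{Concentration at singular points}

Let $Z$ be the set of the points of $\spt\nu$ whose only source is the point itself. It is a Borel set, since $\spt\nu\setminus Z$ is $\sigma$-compact, and $\nu\lfloor Z\le\rho\,dx$.

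\begin{lemm}\label{lconc}
Let $y_0\in\spt\nu$; if $p>2$, assume that $y_0\notin Z$.
\begin{itemize}
\item[i)] If $y_0$ is regular, then $M(y_0,r)\le Cr^d$. If moreover $p\le2$, then $\nu$ has a bounded density in a neighborhood of $y_0$.
\item[ii)] If $y_0$ is not regular, then it is $s_*$-heavy.
\item[iii)] If $y_0$ has two different sources, then it is $(1-q)$-heavy.
\end{itemize}
\end{lemm}

\begin{proof}
Let $x_0$ be a source of $y_0$, different from $y_0$ if $p>2$. We claim that for $r\le1$
\be\label{esour}
|x-x_0|\le Cr\,G(y_0,r)\qquad\hbox{whenever }(x,y)\in\Gamma,\ |y-y_0|<r.
\ee
Put $v=x-y$, $v_0=x_0-y_0$ and $l=|v-v_0|$. Since $|x-x_0|\le l+r$ and $G\ge1$, we may assume $l>4r$. Let $e=(v-v_0)/l$. Using Lemma \ref{lopt} i) twice we get
$$h(v)-h(v-re)+h(v_0)-h(v_0+re)\le U(y+re)-U(y)+U(y_0-re)-U(y_0).$$
The combination on the right involves four points of $B_{2r}(y_0)$ and vanishes on affine functions. On the function $V(\cdot-w)$ it is at most $Cr^q$ if $|w-y_0|\le4r$, and at most $Cr^2|w-y_0|^{q-2}$ otherwise. So the right-hand side is at most $Cr^2G(y_0,r)$. By convexity, the left-hand side is at least
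$$r\big(\nabla h(v_2)-\nabla h(v_1)\big)\cdot e\ge c_p\,r\,l\,(|v_1|+|v_2|)^{p-2},$$
where $v_1=v_0+\frac14le$ and $v_2=v_0+\frac34le$. Since $\frac23|v_0|\le|v_1|+|v_2|\le2\diam\Omega$, we obtain \eqref{esour}. For $p\le2$ the constant does not depend on $(x_0,y_0)$, and for $p=2$ it depends only on $q$.

Taking $y=y_0$ in \eqref{esour} gives iii). Since $\rho$ is bounded, \eqref{esour} also gives
\be\label{evol}
M(y_0,r)\le C\big(r\,G(y_0,r)\big)^d.
\ee
As $\partial_rG=-\lambda(2-q)r^{q-3}M$ a.e., we deduce $\partial_r(G^{1-d})\le C\lambda r^{d+q-3}$, and so
\be\label{eode}
G(y_0,r)^{1-d}\le G(y_0,0^+)^{1-d}+C_1\lambda\,r^{d+q-2}\qquad\hbox{for }r\le1.
\ee
This proves ii), because $s_*+q-2=-(d+q-2)/(d-1)$.

If $y_0$ is regular, \eqref{evol} gives $M(y_0,r)\le Cr^d$. Moreover we can fix $r\le1$ such that $G(y,r)^{1-d}>2C_1\lambda r^{d+q-2}$ for $y=y_0$, and hence for $y$ near $y_0$. When $p\le2$, inequalities \eqref{evol} and \eqref{eode} hold at all points of $\spt\nu$ with the same constants. Therefore $G(y,0^+)$, and then $\sup_{t\le1}t^{-d}M(y,t)$, are bounded for $y\in\spt\nu$ near $y_0$. This completes the proof of i).
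\end{proof}

\subsection{Collapsing a ball}

In this subsection and in the next one we fix a point of $\spt\nu$ and take it as the origin. We write $M(r)=M(0,r)$, $G(r)=G(0,r)$ and $\ell=|y-w|$. For $|y|<|w|$ we define
$$D(y,w)=|w|^q-\Big(1-\frac q2\Big)\ell^q-\frac q2\,\ell^{q-2}\big(|w|^2-|y|^2\big).$$
This function is bounded from above on bounded sets.

\begin{lemm}\label{lcoll}
For a.e.\ $r>0$ we have
\be\label{ecoll}
\frac{1-q}2\,I(\nu\lfloor B_r)\le\iint_{|y|<r\le|w|}D\,d\nu(y)\,d\nu(w)+C\int_{|y|<r}|y|^2\big(1+|x|^{p-2}\big)\,d\gamma.
\ee
\end{lemm}

\begin{proof}
Let $M$ be differentiable at $r$. For $\tau\ge-1$, replace every destination $y\in B_r$ by $(1+\tau)y$. By minimality,
\be\label{edil}
\begin{split}
0\le{}&\int_{|y|<r}\big[h(x-y-\tau y)-h(x-y)\big]\,d\gamma+\frac\lambda2\big((1+\tau)^q-1\big)I(\nu\lfloor B_r)\\
&+\lambda\iint_{|y|<r\le|w|}\big[|(1+\tau)y-w|^q-\ell^q\big]\,d\nu\,d\nu.
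\end{split}
\ee
We divide by $\tau$ and let $\tau\to0^+$, using the identity
$$|(1+\tau)y-w|^2=(1+\tau)\ell^2-\tau\big(|w|^2-(1+\tau)|y|^2\big).$$
If $|w|^2<(1+\tau)|y|^2$, both points lie in $B_{(1+\tau)r}\setminus B_{(1-\tau)r}$, which has mass $O(\tau)$. These pairs contribute $o(\tau)$ to \eqref{edil}. For the other pairs the difference quotient is at most $\ell^q$, so Fatou's lemma applies. We obtain
$$\begin{aligned}
0\le{}&-\int_{|y|<r}\nabla h(x-y)\cdot y\,d\gamma+\frac{\lambda q}2I(\nu\lfloor B_r)\\
&+\frac{\lambda q}2\iint_{|y|<r\le|w|}\big[\ell^q-\ell^{q-2}(|w|^2-|y|^2)\big]\,d\nu\,d\nu.
\end{aligned}$$
Add this to \eqref{edil} with $\tau=-1$. The result is \eqref{ecoll}, because for $x,y\in\Omega$
$$h(x)-h(x-y)-\nabla h(x-y)\cdot y\le C|y|^2\big(|x|+|x-y|\big)^{p-2}\le C|y|^2\big(1+|x|^{p-2}\big).\qedhere$$
\end{proof}

\subsection{Heavy points are hubs}

\begin{prop}\label{pheavy}
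Assume $0<s\le2(1-q)$ and $2s+q<2$. Then every $s$-heavy point of $\spt\nu$ is an atom of $\nu$.
\end{prop}

To prove this we integrate \eqref{ecoll} against a weight built from $M$. The weight depends on two parameters, which we choose first.

Let $\eta_0=2(1-q)/(2-q)$, so that $\eta_0<1$. For all small $\delta>0$ we have
\be\label{elog}
\Big(\frac u{1+u}\Big)^\delta\log(1+u)\le e^{-3\delta}\,\frac{\log(1+\eta u)}\eta\qquad\hbox{for all }u>0,\ 0<\eta\le\eta_0.
\ee
Indeed, the ratio $\log(1+\eta u)/(\eta\log(1+u))$ is larger than $1$ and decreasing in $\eta$, by strict concavity of the logarithm. This proves \eqref{elog} when $u/(1+u)\le e^{-3}$. For the remaining values of $u$ the ratio is at least a constant $\phi_0>1$, since for $\eta=\eta_0$ it tends to $1/\eta_0$ as $u\to\infty$. It is then enough that $e^{3\delta}\le\phi_0$.

We fix $\delta>0$ satisfying \eqref{elog}, and $\theta\ge0$, in such a way that
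\be\label{epar}
qe^{-3\delta}<2(1-q)(\theta+1),\qquad\zeta:=\frac{2-s\theta}{1+\delta}-2s-q>0.
\ee
If $q\le2/3$, take $\theta=0$ and $\delta$ small. If $q>2/3$, it suffices to consider $s=2(1-q)$, because $\zeta$ is decreasing in $s$. Then \eqref{epar} reads
$$3q-2-q(1-e^{-3\delta})<s\theta<3q-2-(4-3q)\delta,$$
and this has a solution $\theta>0$ for small $\delta$, since $3q>4-3q$ and $3q>2$.

\begin{lemm}\label{lweight}
Assume $\nu(\{0\})=0$ and $M(r)\ge cr^b$ on $(0,1]$, with $\theta b<2$. Then
$$I(\nu\lfloor B_r)\le Cr^{(2-\theta b)/(1+\delta)}\qquad\hbox{on }(0,1].$$
\end{lemm}

\begin{proof}
For $r>0$ define $\bar\omega(r)$ by
$$\bar\omega(r)^{1+\delta}=\min_{0<t\le r}t^{-2}M(t)^\theta.$$
The minimum is attained and positive, because $t^{-2}M(t)^\theta$ is lower semicontinuous, positive, and tends to $+\infty$ as $t\to0$. The function $\bar\omega$ is nonincreasing, while
$$r^2\bar\omega(r)^{1+\delta}=\min_{0<t\le1}t^{-2}M(tr)^\theta$$
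is nondecreasing. Hence $\bar\omega$ is locally Lipschitz. Moreover $\bar\omega(r)\le r^{-2/(1+\delta)}$ for all $r$, and $\bar\omega(r)\ge cr^{-(2-\theta b)/(1+\delta)}$ for $r\le1$.

For $\Lambda>0$ let $\omega=\min\{\bar\omega,\Lambda\}$ and
$$Q=\frac12\iint\omega\big(\max\{|y|,|w|\}\big)\,\ell^q\,d\nu\,d\nu<\infty.$$
Since $\omega(r)I(\nu\lfloor B_r)\le2Q$, it is enough to bound $Q$ independently of $\Lambda$. Multiply \eqref{ecoll} by $-\omega'(r)$ and integrate over $(0,\infty)$. The function $|y|^2\bar\omega(|y|)$ is bounded on $\Omega$, and $|x|^{p-2}\rho(x)$ is integrable. Therefore
\be\label{eint}
(1-q)Q\le\iint_{|y|<|w|}\big(\omega(|y|)-\omega(|w|)\big)D(y,w)\,d\nu\,d\nu+C,
\ee
with $C$ independent of $\Lambda$. Put
$$\eta=\frac{qe^{-3\delta}}{(2-q)(\theta+1)},$$
which is less than $\eta_0$ by \eqref{epar}, and
$$K(y,w)=\big(\omega(|y|)-\omega(|w|)\big)D(y,w)-\Big(1-\frac q2\Big)\eta\,\omega(|w|)\,\ell^q.$$
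We claim that
\be\label{eK}
\int_{|y|<|w|}K(y,w)\,d\nu(y)\le0\qquad\hbox{for every }w\ne0.
\ee
Then \eqref{eint} gives $(1-q)Q\le(1-q/2)\eta\,Q+C$. This is the required bound, since $(1-q/2)\eta<1-q$.

Let us prove \eqref{eK}. We have $K\le0$ whenever $\omega(|y|)=\omega(|w|)$. So we may assume $\bar\omega(|w|)<\Lambda$. If $r_1\le|w|$ attains the minimum defining $\bar\omega(|w|)$, then $\omega$ is constant on $[r_1,|w|]$, and we only have to integrate over $0<|y|<r_1$. For such $y$ set
$$t=\frac{|y|}{|w|},\qquad\beta=\Big(\frac{M(|y|)}{M(r_1)}\Big)^\theta,\qquad\sigma=\frac{\omega(|w|)}{\omega(|y|)},\qquad u=\frac\sigma{1-\sigma},\qquad g=\frac{\log(1+\eta u)}{\eta u},$$
with $g=0$ if $\sigma=1$. Both $\beta$ and $\sigma$ belong to $(0,1]$. From $\omega(|y|)^{1+\delta}\le|y|^{-2}M(|y|)^\theta$ and $\omega(|w|)^{1+\delta}\ge|w|^{-2}M(r_1)^\theta$ we get
$$t^2\le\beta\sigma^{1+\delta}.$$
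Suppose $\sigma<1$. The function $x\mapsto-\log(1-x)$ is convex and vanishes at $0$, and $-\log(1-\sigma)=\log(1+u)$. Using also \eqref{elog},
\be\label{et}
-\log(1-t^2)\le\beta\sigma^\delta\log(1+u)\le\beta e^{-3\delta}\,\frac{\log(1+\eta u)}\eta.
\ee
Write $\hat\ell=\ell/|w|$. The weighted arithmetic-geometric mean inequality, followed by $1-X\le-\log X$, gives
$$\begin{aligned}
\frac{K(y,w)}{\omega(|w|)|w|^q}
&=\frac1u\Big[1-\Big(1-\frac q2\Big)(1+\eta u)\,\hat\ell^{\,q}-\frac q2(1-t^2)\,\hat\ell^{\,q-2}\Big]\\
&\le\frac1u\Big[1-(1+\eta u)^{1-q/2}(1-t^2)^{q/2}\Big]\\
&\le\frac1u\Big[-\frac q2\log(1-t^2)-\Big(1-\frac q2\Big)\log(1+\eta u)\Big].
\end{aligned}$$
By \eqref{et} and the choice of $\eta$ we conclude that
\be\label{eKg}
\frac{K(y,w)}{\omega(|w|)|w|^q}\le\frac q2\,e^{-3\delta}\,g\,\Big(\beta-\frac1{\theta+1}\Big),
\ee
and this holds for $\sigma=1$ too.

For $0\le\tau\le M(r_1)$, the set $\{y\in B_{r_1}:M(|y|)\le\tau\}$ has $\nu$-measure at least $\tau$. Hence the mean value of $\beta$ on $B_{r_1}$ with respect to $\nu$ is at most $1/(\theta+1)$. Finally, $\beta$ is a nondecreasing function of $|y|$, and $g\ge0$ is a nonincreasing one. By Chebyshev's integral inequality, the right-hand side of \eqref{eKg} has nonpositive integral over $B_{r_1}$. This proves \eqref{eK}.
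\end{proof}

\begin{proof}[Proof of Proposition \ref{pheavy}]
Suppose that the origin is not an atom and that $G(r)\ge c_0r^{s+q-2}$ on $(0,1]$. We show that, for $0\le a\le s$, a bound $M(r)\le Cr^a$ on $(0,1]$ improves to $M(r)\le Cr^{a+\zeta}$. Starting from $a=0$, after finitely many steps we reach an exponent larger than $s$. By \eqref{eMG} this contradicts the lower bound on $G$.

Assume then $M(r)\le Cr^a$. For $r'\le r\le1$, \eqref{eMG} gives
$$c_0(r')^{s+q-2}\le G(r')\le\lambda M(r)(r')^{q-2}+G(r)\le\lambda M(r)(r')^{q-2}+Cr^{a+q-2}.$$
Take $r'=c\,r^{(2-q-a)/(2-q-s)}$, with $c\le1$ so small that the last term is at most half of the left-hand side. We obtain
$$M(r)\ge cr^b,\qquad b=s+\frac{s(s-a)}{2-q-s}.$$
Let $a'=(2-\theta b)/(1+\delta)-q-b$ and $\theta_1=1+\theta/(1+\delta)$. By \eqref{epar} we have $\theta_1s<2-q-s$, and so
$$a'=s+\zeta-\frac{\theta_1s}{2-q-s}(s-a)\ge a+\zeta.$$
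In particular $a'>0$, which implies $\theta b<2$. Lemma \ref{lweight} now gives
$$(r/4)^qM(r/4)\big(M(r)-M(r/2)\big)\le I(\nu\lfloor B_r)\le Cr^{(2-\theta b)/(1+\delta)},$$
whence $M(r)-M(r/2)\le Cr^{a'}$. Since $M(0^+)=0$, summing over the radii $2^{-j}r$ yields $M(r)\le Cr^{a'}\le Cr^{a+\zeta}$.
\end{proof}

We always have $s_*\le2(1-q)$, and the condition $2s_*+q<2$ is equivalent to $q>2/(d+1)$. In this range Proposition \ref{pheavy} applies with $s=s_*$.

\begin{proof}[Proof of Theorem \ref{tfin}]
By Lemma \ref{lconc} ii) and Proposition \ref{pheavy}, every point of $\spt\nu$ is regular or is an atom. Near a regular point $\nu$ has a bounded density, by Lemma \ref{lconc} i). An atom is isolated in $\spt\nu$, by Lemma \ref{lopt} iii). Finitely many of these neighborhoods cover $\spt\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cdisc}]
Choose $r$ so small that the closed balls $\overline{B_r(y_k)}$ are disjoint, meet $\spt\nu$ only at their centers, and satisfy $\lambda m_k>2L(2r)^{1-q}$. Then $\nu_N\lfloor B_r(y_k)$ converges to $m_k\delta_{y_k}$, and for large $N$ it is concentrated at one point by Lemma \ref{lopt} iii). If other airports kept a mass bounded away from zero along a subsequence, $\nu$ would have an atom outside these balls.
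\end{proof}

\subsection{Small exponents in the plane}

It remains to consider $d=2$ and $q\le2/3$. Here $s_*=2-2q$ is not covered by Proposition \ref{pheavy}. We collapse balls with all possible centers and average. As in \cite{bclr13}, the information on the dimension then comes from the finiteness of a Riesz energy.

Let $\Phi_{z,r}(y)=z$ for $y\in B_r(z)$ and $\Phi_{z,r}(y)=y$ otherwise. Still writing $\ell=|y-w|$, we put
$$E_{z,r}(y,w)=|\Phi_{z,r}(y)-\Phi_{z,r}(w)|^q-\ell^q.$$
By symmetry and scaling there is a function $k$ such that
$$\int_{\R^2}E_{z,r}(y,w)\,dz=r^{2+q}k(\ell/r).$$
Suppose $\ell\le4r$. The ball $B_r(z)$ contains exactly one of the two points for a set of centers of area at most $Cr\ell$, and there $|E_{z,r}|\le Cr^q$. When it contains both, $E_{z,r}=-\ell^q$. So
\be\label{enear}
\int|E_{z,r}(y,w)|\,dz\le Cr^2\ell^q\qquad\hbox{if }\ell\le4r.
\ee
If $\ell>4r$, then $E_{z,r}$ equals $V(z-w)-V(y-w)$ for $z\in B_r(y)$, has the symmetric expression for $z\in B_r(w)$, and vanishes elsewhere. By Taylor's formula, if $B$ is either of these two balls,
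\be\label{efar}
|E_{z,r}|\le Cr\ell^{q-1},\qquad\Big|\int_BE_{z,r}\,dz\Big|\le Cr^4\ell^{q-2}\qquad\hbox{if }\ell>4r.
\ee
Thus $|k(t)|\le C\min\{t^q,t^{q-2}\}$, and
$$j(s)=\int_0^\infty k(t)\,t^{s-1}\,dt$$
is a continuous function of $s\in(0,2-q)$.

\begin{lemm}\label{lsign}
If $0<q\le2/3$, then $j(2-2q)<0$.
\end{lemm}

\begin{proof}
By translation invariance, $2\pi j(2-2q)$ is the limit as $T\to\infty$ of the integral of $E_{0,1}(y,w)\ell^{-2q}$ over $\{\ell<T\}\subset\R^2\times\R^2$. Therefore
\be\label{ej}
2\pi j(2-2q)=\lim_{T\to\infty}2\int_{1<|w|<T}\int_{B_1}\big(|w|^q\ell^{-2q}-\ell^{-q}\big)\,dy\,dw-\iint_{B_1\times B_1}\ell^{-q}\,dy\,dw.
\ee
Here we replaced $\ell<T$ by $|w|<T$. This changes the domain by a set of measure $O(T)$, on which the integrand is $O(T^{-1-q})$.

Identify $\R^2$ with $\mathbb C$ and expand $(1-y/w)^{-\alpha}$ in a power series. For $|w|\ge1$ and $0<\alpha<1$, Parseval's identity gives
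$$\int_{B_1}\ell^{-2\alpha}\,dy=\pi\sum_{n\ge0}c_n(\alpha)|w|^{-2\alpha-2n},\qquad c_n(\alpha)=\frac{\big(\alpha(\alpha+1)\cdots(\alpha+n-1)\big)^2}{n!\,(n+1)!},$$
with $c_0=1$. In the last integral of \eqref{ej} we reduce to $|y|<|w|$ by symmetry, and rescale. We find
$$\frac{j(2-2q)}{2\pi}=\sum_{n\ge1}\frac{c_n(q)-c_n(q/2)}{2n+q-2}-\frac1{4-q}\sum_{n\ge0}c_n(q/2).$$
For $n\ge2$ we have
\be\label{etel}
\frac{c_n(q)}{2n+q-2}\le\frac{c_{n-1}(q)-c_n(q)}3.
\ee
Indeed, \eqref{etel} is equivalent to
$$(n-1+q)^2\,\frac{2n+q+1}{2n+q-2}\le n(n+1).$$
The left-hand side increases with $q$, and for $q=2/3$ the inequality becomes $(3n-5)(3n+1)\ge0$. Summing \eqref{etel} over $n\ge2$ gives the bound $c_1(q)/3=q^2/6$. The term $n=1$ of the first series equals $3q/8$. Moreover $c_1(q/2)=q^2/8$ and $c_2(q/2)=q^2(2+q)^2/192$. Dropping all $c_n(q/2)$ with $n\ge3$, we obtain
$$\frac{j(2-2q)}{2\pi}\le\frac{3q}8+\frac{q^2}6-\frac{32+6q^2+q^3}{32(4-q)}=\frac{-96+144q+10q^2-19q^3}{96(4-q)}.$$
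The last numerator is increasing on $[0,2/3]$ and equals $-32/27$ at $q=2/3$.
\end{proof}

\begin{prop}\label{psmall}
Let $d=2$ and $q\le2/3$, and let $y_0\in\spt\nu$ satisfy $(y_0,y_0)\notin\Gamma$. Then, in a neighborhood of $y_0$, $\nu$-a.e.\ $s_*$-heavy point is an atom.
\end{prop}

\begin{proof}
By Lemma \ref{lsign} we can fix $s\in(2-2q,2-q)$ with $j(s)<0$; note that $1<q+s<2$. Take $y_0=0$ and $R\le1$ such that $\Gamma$ does not meet $B_{3R}\times B_{3R}$. Let $\chi\in C_c^\infty(B_R)$ be nonnegative with $\chi(0)>0$, and let $\Omega'$ be a closed ball containing $\Omega\cup B_{3R}$.

{\it Step 1.} We show that for distinct $y,w\in\Omega'$
\be\label{eker}
\int_0^Rr^{-3-q-s}\Big(\int\chi(z)E_{z,r}(y,w)\,dz\Big)dr\le\frac{j(s)}2\,\chi(y)\,\ell^{-s}+C.
\ee
If $\chi(z)$ is replaced by $\chi(y)$, the left-hand side becomes
$$\chi(y)\,\ell^{-s}\int_{\ell/R}^\infty k(t)\,t^{s-1}\,dt\le j(s)\chi(y)\ell^{-s}+C.$$
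To estimate the error put $\kappa=|\nabla\chi(y)|$ and $A(r)=\big|\int(\chi(z)-\chi(y))E_{z,r}\,dz\big|$. If $\ell\le4r$, only centers with $|z-y|\le5r$ contribute, and \eqref{enear} gives
$$A(r)\le C(\kappa r+r^2)\,r^2\ell^q.$$
If $\ell>4r$, then $|\nabla\chi|\le\kappa+C\ell$ on $B_{2\ell}(y)$. On $B_r(w)$ we split $\chi(z)-\chi(y)$ into $\chi(z)-\chi(w)$ and the constant $\chi(w)-\chi(y)$. The two estimates in \eqref{efar} then give
$$A(r)\le C(\kappa+\ell)\,r^4\ell^{q-1}.$$
Since $1<q+s<2$, it follows that
$$\int_0^Rr^{-3-q-s}A(r)\,dr\le C(\kappa\ell^{1-s}+1).$$
A nonnegative function with bounded Hessian on $\R^2$ satisfies $|\nabla\chi|^2\le C\chi$. By Young's inequality $C\kappa\ell^{1-s}\le\frac12|j(s)|\chi(y)\ell^{-s}+C'\ell^{2-s}$, and \eqref{eker} follows.

{\it Step 2.} To integrate \eqref{eker} we need a measure for which the Riesz energy is known to be finite, so we discretize. Let $\gamma'=\gamma\lfloor\{y\in B_{3R}\}$ and $\nu''=\nu\lfloor(\R^2\setminus B_{3R})$. Consider the nonnegative measures $\pi$ on triples $(x,y,\xi)\in\Omega\times\Omega\times\Omega'$ whose $(x,y)$-marginal is $\gamma'$ and whose $\xi$-marginal $\pi_3$ is supported on at most $N$ points. This class is weakly* compact, so it contains a minimizer $\pi^N$ of
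\be\label{epen}
\int\big[h(x-\xi)+|\xi-y|^2\big]\,d\pi+\frac\lambda2I(\pi_3+\nu'').
\ee
By minimality of $\nu$, the value of \eqref{epen} is at least $e_0+\int|\xi-y|^2\,d\pi$, where
$$e_0=\int h(x-y)\,d\gamma'+\frac\lambda2I(\nu).$$
Rounding $y$ to a fine grid shows that the minimum tends to $e_0$ as $N\to\infty$. Hence $\int|\xi-y|^2\,d\pi^N\to0$, and $\nu^N:=\pi^N_3+\nu''$ converges weakly* to $\nu$.

{\it Step 3.} For $z\in B_R$ and $r\le R$, replacing $\xi$ by $\Phi_{z,r}(\xi)$ in $\pi^N$ gives an admissible competitor. For $\gamma'$-a.e.\ $(x,y)$ we have $|x|\ge3R$, so the functions $\varphi(\xi)=h(x-\xi)+|\xi-y|^2$ are uniformly bounded in $C^2(B_{2R})$. Since $\int_{B_r(\xi)}\chi(z)(z-\xi)\,dz=O(r^4)$, Taylor's formula gives
$$\int\chi(z)\big[\varphi(\Phi_{z,r}(\xi))-\varphi(\xi)\big]\,dz=\int_{B_r(\xi)}\chi(z)\big[\varphi(z)-\varphi(\xi)\big]\,dz\le Cr^4;$$
the integral vanishes unless $\xi\in B_{2R}$. By minimality of $\pi^N$,
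$$\iint\Big(\int\chi(z)E_{z,r}(y,w)\,dz\Big)d\nu^N(y)\,d\nu^N(w)\ge-Cr^4,$$
with $C$ independent of $N$. Only pairs of distinct points, one of which lies in $B_{2R}$, contribute. For fixed $N$ their distance is bounded from below, because $\spt\nu^N\cap B_{3R}$ is finite. So we may multiply by $r^{-3-q-s}$, integrate over $(0,R)$, and exchange this integral with the one in $(y,w)$. By \eqref{eker} and $j(s)<0$ we get
$$\iint_{y\ne w}\frac{\chi(y)}{|y-w|^s}\,d\nu^N(y)\,d\nu^N(w)\le C.$$
The integrand, extended by zero on the diagonal, is lower semicontinuous, so the same bound holds for $\nu$. Hence $\nu$-a.e.\ point $y$ of $\{\chi>0\}$ which is not an atom satisfies $M(y,r)\le C_yr^s$. Since $s>s_*$, by \eqref{eMG} such a point is not $s_*$-heavy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tplane} for $p>1$]
Let $Y$ be the set of the points of $\spt\nu\setminus Z$ that are not atoms. Since $\nu\lfloor Z\le\rho\,dx$, we have to show that $\nu\lfloor Y$ is absolutely continuous.

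If $q>2/(d+1)$, no point of $Y$ is $s_*$-heavy, by Proposition \ref{pheavy}. Let now $d=2$ and $q\le2/3$. Proposition \ref{pheavy} still applies with $s=1-q$, so by Lemma \ref{lconc} iii) every $y_0\in Y$ has only one source. As $y_0\notin Z$, this means that $(y_0,y_0)\notin\Gamma$. We cover $Y$ by countably many of the neighborhoods given by Proposition \ref{psmall}, and conclude that $\nu$-a.e.\ point of $Y$ is not $s_*$-heavy.

In both cases Lemma \ref{lconc} gives $\limsup_{r\to0}r^{-d}M(y,r)<\infty$ for $\nu$-a.e.\ $y\in Y$. A Radon measure whose lower derivative with respect to the Lebesgue measure is finite at almost all of its points is absolutely continuous (see \cite[Theorem 2.12]{m95}), and this concludes the proof.
\end{proof}

\section{Some examples}\label{sexa}

The first example shows that both terms of \eqref{edec} are needed and that any finite number of hubs can occur.

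\begin{exam}
Let $d=p=2$ and $n\ge1$, and take points $z_0,\dots,z_n$ at mutual distances at least $10$. Let $\rho$ spread the mass $1/(n+1)$ uniformly on $B_1(z_0)$ and on each $B_\eps(z_k)$, $k\ge1$, with $\eps<1$. For $\lambda\le1$, Lemma \ref{lopt} i) with $z=x$ gives $|x-y|^2\le|x-y|^q$ on $\Gamma$, so that $|x-y|\le1$.

For two pairs with sources in the same small disc,
$$\Delta=2(x-x')\cdot(y-y')\le16\eps|y-y'|^q.$$
By Lemma \ref{lopt} ii), the whole disc goes to a single hub as soon as $16\eps<\lambda/(n+1)$.

If instead $y_0\in\spt\nu$ and $|y_0-z_0|\le2$, all the mass received by $B_1(y_0)$ comes from the large disc, where $\rho\le1$. So \eqref{evol} and \eqref{eode} hold with constants depending only on $q$. Since $G(y_0,1)\le2$, we get $G(y_0,0^+)\le4$ when $C_1\lambda\le1/4$. Thus, choosing first $\lambda$ and then $\eps$ small, every minimizer consists of exactly $n$ hubs and a bounded density of mass $1/(n+1)$.
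\end{exam}

The second example shows that Theorem \ref{tplane} fails for $q=1$.

\begin{exam}
Let $d=2$ and $p=q=1$, and let $\rho$ be uniform on the unit disc. Fix $0<R<1$, let $T$ be the projection onto $\overline{B_R}$, and put $\nu=T_\#\rho$. This measure spreads the mass $1-R^2$ uniformly on a circle. It has no atoms, so $U=\lambda|\cdot|*\nu$ is a convex radial function of class $C^1$. Its slope on $\partial B_R$ is positive, and we choose $\lambda$ so that this slope is $1$. Then $|\nabla U(Tx)|\le1$ for all $x$.

Let $\tilde\gamma$ be a plan from $\rho$ to any probability $\tilde\nu$ on the unit disc. We integrate with respect to $\tilde\gamma$ and to $\frac\lambda2\tilde\gamma\otimes\tilde\gamma$, respectively, the inequalities
$$|x-y|\ge\nabla U(Tx)\cdot(x-y),\qquad|y-y'|\ge\frac{Tx-Tx'}{|Tx-Tx'|}\cdot(y-y').$$
Adding the results gives
$$\int|x-y|\,d\tilde\gamma+\frac\lambda2I(\tilde\nu)\ge\int\nabla U(Tx)\cdot x\,\rho(x)\,dx,$$
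with equality for the plan induced by $T$. So $\nu$ is a minimizer with a nonatomic singular part.
\end{exam}

\section{Conclusions}\label{sconc}

Problem \eqref{elim} has no cost for opening an airport and no discount for large flows. Nevertheless, when the cost of a flight grows like a power $q<1$ of its length, every singular concentration of traffic in the plane is a hub. For the values $p=1$, $q=0.7$ suggested in \cite{bgo14}, each unit of freight either flies from the place where it is produced or is carried to a hub. For $1<p\le2$ and the same $q$ the hubs are finitely many, and each of them is a single airport in the discrete problem with $N$ large.

Some cases are not settled here. We do not know whether \eqref{edec} holds when $d\ge3$, $p>1$ and $q\le2/(d+1)$, and we make no claim for $p=1$ in dimension $d\ge3$. In the plane, outside the range of Theorem \ref{tfin}, we have not decided whether the number of hubs can be infinite.

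\end{document}
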